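\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem*{question}{Question}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\ft}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Sharp perturbation theorems for phase retrieval in Fock space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grohs, Liehr and Rathmair proved that a function in the Fock space $\ft_\alpha$ is determined, up to a global phase, by its modulus on three suitably noncollinear perturbations of a Liouville set for $\ft_{4\alpha}$, provided that the perturbations decay like a Gaussian. We prove a sharp form of this theorem for separated sets. Gaussian decay is replaced by the rate $\kappa/|z|$, the Liouville set by a uniqueness set for $\ft_\beta$ with any $\beta>2\alpha$, and the angle condition by a constant bound on circumradii. Examples show that the rate and the constant $2\alpha$ are optimal. A version with $2k+1$ perturbations gives explicit uniqueness sets of every density above $4\alpha/\pi$, in place of $12\alpha/\pi$. We also find the critical density of separated sets that remain uniqueness sets under all perturbations of size $\kappa/|z|$. Such sets exist at every density above $4\alpha/\pi$, and no separated set of smaller upper density has this property.
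\end{abstract}

\maketitle

\section{Introduction}

This article studies how accurately sampling points have to be placed for phaseless samples to determine a function in the Fock space
$$
\ft_\alpha=\Big\{F \text{ entire}:\ \int_\C |F(z)|^2e^{-\alpha|z|^2}\,dx\,dy<\infty\Big\},\qquad \alpha>0 .
$$
Write $F\sim H$ if $H=\tau F$ for a constant $\tau$ of modulus one. A set $\U\subseteq\C$ is a \emph{uniqueness set for phase retrieval in $\ft_\alpha$} if any $F,H\in\ft_\alpha$ with $|F|=|H|$ on $\U$ satisfy $F\sim H$. For $\alpha=\pi$, the Bargmann transform turns this into the Gabor phase retrieval problem: to recover $f\in L^2(\R)$ from samples of $|\mathcal Gf|$, where $\mathcal Gf(x,\omega)=\int f(t)e^{-\pi(t-x)^2}e^{-2\pi i\omega t}\,dt$.

Two linear notions will be needed. A set $\Lambda$ is a \emph{uniqueness set for $\ft_\beta$} if no nonzero function in $\ft_\beta$ vanishes on it. It is a \emph{Liouville set for $\ft_\beta$} if no nonconstant function in $\ft_\beta$ is bounded on it, which is a stronger property. We call $\Lambda$ \emph{separated} if $\delta(\Lambda)=\inf_{\lambda\ne\lambda'}|\lambda-\lambda'|$ is positive. With $B_r(z)$ the closed disc of radius $r$ about $z$, the upper Beurling density is
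$$
D^+(\Lambda)=\limsup_{r\to\infty}\ \sup_{z\in\C}\frac{\#(\Lambda\cap B_r(z))}{\pi r^2}.
$$
If the quotient converges uniformly in $z$, its limit is the \emph{uniform density} $D(\Lambda)$.

Phase retrieval fails on every lattice \cite{AW,GL1}. The first uniqueness sets of finite density were found by Grohs, Liehr and Rathmair \cite[Theorem 2.4]{GLR}. They start from a Liouville set for $\ft_{4\alpha}$ and replace each of its points $\lambda$ by three points at distance $O(e^{-\gamma|\lambda|^2})$ from $\lambda$, where $\gamma>2\alpha$. If the resulting triangles are not too flat, their vertices form a uniqueness set for phase retrieval in $\ft_\alpha$. This gives every uniform density above $12\alpha/\pi$, but the points must be positioned with Gaussian accuracy.

\begin{question}
What accuracy is really needed, and how many samples are needed at that accuracy?
\end{question}

Our first answer keeps the three perturbations and weakens the hypotheses.

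\begin{quote}\itshape
Let $\Lambda$ be a separated uniqueness set for $\ft_\beta$ with $\beta>2\alpha$. Any three perturbations of $\Lambda$ of size $o(1/|\lambda|)$, whose circumradii tend to zero, form a uniqueness set for phase retrieval in $\ft_\alpha$. This becomes false for perturbations of size $O(1/|\lambda|)$, for $\beta<2\alpha$, and for circumradii that are only bounded.
\end{quote}

No discrete set tolerates all displacements of size $\kappa/(1+|z|)$ when $\kappa$ is large. We call a uniqueness set \emph{robust} if it tolerates them for some $\kappa>0$. Our second answer is a density theorem for such sets.

\begin{quote}\itshape
Separated robust uniqueness sets for phase retrieval in $\ft_\alpha$ exist at every uniform density above $4\alpha/\pi$. No separated set of upper density below $4\alpha/\pi$ is a robust uniqueness set.
\end{quote}

The argument of \cite{GLR} shows that the Wronskian of $F$ and $H$ is exponentially small near $\Lambda$. Samples at mutual distance about $1/|\lambda|$ give no such estimate. One cannot simply count zeros of the Wronskian either, since three nearby samples may lie on a small oval of $\{|F|=|H|\}$ with no such zero close to it. We use instead a subharmonic function built from both the Wronskian and $|F|^2-|H|^2$. Its Riesz measure detects crossings and small ovals alike.

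\section{Results}

\subsection{Perturbations and clusters}

\begin{definition}
A $\kappa$-perturbation of $\U\subseteq\C$ is a family $(u')_{u\in\U}$ with
$$
|u'-u|\le \frac{\kappa}{1+|u|},\qquad u\in\U .
$$
We call $\U$ a robust uniqueness set for phase retrieval in $\ft_\alpha$ if, for some $\kappa>0$, every $\kappa$-perturbation of $\U$ is a uniqueness set for phase retrieval in $\ft_\alpha$.
\end{definition}

We measure noncollinearity by the radius $\varrho(a,b,c)$ of the circle through $a,b,c$, with $\varrho=\infty$ for collinear points. By the law of sines, $\varrho$ is comparable to the diameter of the triangle divided by its middle angle, which is the angle used in \cite{GLR}. We also use larger configurations. For $k\in\N=\{1,2,\dots\}$ put $\theta_k=\pi/(k+1)$.

\begin{definition}
Let $0<\kappa<1$. A $(k,\kappa)$-cluster with centre $c$ consists of $c$ and points $a_1,b_1,\dots,a_k,b_k\neq c$ such that
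$$
|a_{j+1}-c|\le\kappa|a_j-c|\quad(1\le j<k),\qquad
\Big|\frac{b_j-c}{a_j-c}-e^{i\theta_k}\Big|\le\kappa\quad(1\le j\le k).
$$
\end{definition}

\subsection{Deterministic perturbations of uniqueness sets}

\begin{theorem}\label{thm:three}
Let $\beta>2\alpha$, and let $\Lambda$ be a separated uniqueness set for $\ft_\beta$. There is $\kappa>0$, depending only on $\alpha,\beta,\delta(\Lambda)$, with the following property. If
$$
a_\lambda,b_\lambda,c_\lambda\in B_{\kappa/(1+|\lambda|)}(\lambda)
\quad\text{and}\quad \varrho(a_\lambda,b_\lambda,c_\lambda)\le\kappa
$$
for all but finitely many $\lambda\in\Lambda$, then $\bigcup_{\lambda}\{a_\lambda,b_\lambda,c_\lambda\}$ is a uniqueness set for phase retrieval in $\ft_\alpha$.
\end{theorem}

Sets $\Lambda$ that are not separated are discussed in Remark \ref{rem:liouville}. With more perturbations, $\Lambda$ may be thinner.

\begin{theorem}\label{thm:cluster}
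Let $k\in\N$ and $k\beta>2\alpha$, and let $\Lambda$ be a separated uniqueness set for $\ft_\beta$. There is $\kappa>0$, depending only on $\alpha,\beta,k,\delta(\Lambda)$, with the following property. If $\U\cap B_{\kappa/(1+|\lambda|)}(\lambda)$ contains a $(k,\kappa)$-cluster for all but finitely many $\lambda\in\Lambda$, then $\U$ is a uniqueness set for phase retrieval in $\ft_\alpha$.
\end{theorem}

For example, let $\Lambda$ be separated with $D(\Lambda)>2\alpha/(k\pi)$. Then
\begin{equation}\label{eq:explicit}
\Lambda\cup\Big\{\lambda+\frac{\zeta}{(2+|\lambda|)^{j+1}}:\ \lambda\in\Lambda,\ 1\le j\le k,\ \zeta\in\{1,e^{i\theta_k}\}\Big\}
\end{equation}
is a uniqueness set for phase retrieval in $\ft_\alpha$. Its uniform density $(2k+1)D(\Lambda)$ can be any number above $4\alpha/\pi$.

The hypotheses of these theorems are sharp in the following sense.

\begin{theorem}\label{thm:sharp}
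For each of the following statements there are $F\not\sim H$ in $\ft_\alpha$ such that it holds with $Z=\{|F|=|H|\}$.
\begin{enumerate}
\item Let $\kappa>\pi/(4\alpha)$, and let $\Lambda$ be any set without finite accumulation points. Then $Z$ contains a $\kappa$-perturbation of $\Lambda$. It also contains triples $a_\lambda,b_\lambda,c_\lambda$ whose distance from $\lambda$ and whose circumradius are $O(1/|\lambda|)$.
\item Let $k\beta<2\alpha$. There is a separated uniqueness set $\Lambda$ for $\ft_\beta$ such that $Z$ contains $(k,\kappa)$-clusters in every neighbourhood of every $\lambda\in\Lambda$, for every $\kappa\in(0,1)$.
\item Let $\beta>0$. There are a separated uniqueness set $\Lambda$ for $\ft_\beta$ and $\varrho_0<\infty$ such that $Z$ contains triples of circumradius at most $\varrho_0$ in every neighbourhood of every $\lambda\in\Lambda$.
\end{enumerate}
\end{theorem}

For $k=1$ the clusters in (2) are almost right isosceles triangles, so (2) applies to Theorem \ref{thm:three} as well.

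\subsection{The critical density for robust uniqueness}

By Theorem \ref{thm:sharp}(1), the rate $1/|z|$ in the definition of robustness is the best that any discrete set can achieve. It is achieved by separated sets, and we determine the density required.

\begin{theorem}\label{thm:robust}
Let $\alpha>0$.
\begin{enumerate}
\item For every $d>4\alpha/\pi$ there is a separated robust uniqueness set $\U$ for phase retrieval in $\ft_\alpha$ with $D(\U)=d$.
\item Every separated robust uniqueness set $\U$ for phase retrieval in $\ft_\alpha$ satisfies $D^+(\U)\ge4\alpha/\pi$.
\end{enumerate}
\end{theorem}

The constants $\kappa$ in our positive results come from a compactness argument and are not explicit. We do not decide the endpoint cases $k\beta=2\alpha$ and $d=4\alpha/\pi$. Part (2) makes no claim about uniqueness sets that are not robust.

\subsection{Gabor phase retrieval}

Let $L^2(\R,\R)$ be the space of real-valued functions in $L^2(\R)$, and let $L^2_e(\R,\R)$ be its subspace of even functions. We identify $\R^2$ with $\C$.

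\begin{corollary}\label{cor:gabor}
Separated robust uniqueness sets for Gabor phase retrieval in $L^2(\R)$ exist at every uniform density above $4$, and at no upper density below $4$. Moreover, there are explicit uniqueness sets of every uniform density $d>4$ for $L^2(\R)$, $d>2$ for $L^2(\R,\R)$, and $d>1$ for $L^2_e(\R,\R)$.
\end{corollary}

The corresponding bounds in \cite{GLR} are $12$, $6$ and $3$. The set constructed there for $L^2_e(\R,\R)$ is separated, whereas our explicit sets are not.

\subsection{Previous work}

\subsubsection{Wronskians and several windows}
The use of the Wronskian, and of Rolle's theorem on small triangles, comes from \cite{GLR}. In the multi-window problem \cite{GLR2} one knows $(F(\lambda),F'(\lambda))$ exactly, up to a phase depending on $\lambda$. Sun and Zhou \cite{SZ} lowered the density needed there from $4$ to $2$, and proved optimality with the Weierstrass $\wp$-function. Our constant $2\alpha$ has the same origin, and the case $k=1$ of Theorem \ref{thm:sharp}(2) is essentially their example. In their setting the Wronskian vanishes on $\Lambda$, so no question of accuracy arises.

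\subsubsection{Separated sets}
De Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} constructed separated uniqueness sets in every dimension, for all windows that are a polynomial times a Gaussian. They choose points at random and use a bound on VC dimension. In dimension one their theorem guarantees the separation $10^{-7}$, and it does not address the minimal density or perturbations. Our proof of Theorem \ref{thm:robust}(1) also combines a random choice with a counting argument.

\subsubsection{Square-root sampling}
Sufficiently fine square-root lattices are uniqueness sets of infinite density \cite{GL2}. Chen, Lu and Sun \cite{CLS} classified the rectangular ones. They use the integrality of phase increments between samples, and pairs of Gaussians as counterexamples. Both devices appear below.

\subsubsection{Finite dimensions}
Phase retrieval in $\C^n$ requires $(4+o(1))n$ measurements, and that many suffice \cite{BCE,HMW}. Theorem \ref{thm:robust} is an analogue of this count, but its proof does not use it.

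\section{Notation}

We write $B_r=B_r(0)$, and $\D$ for the open unit disc. To a pair of holomorphic functions $P,Q$ we attach
$$
E=\im(P\overline Q),\qquad W=P'Q-PQ'.
$$
For a sequence of pairs we write $E_n,W_n$. A direct computation gives
\begin{equation}\label{eq:identity}
|W|^2=|\nabla E|^2-E\,\Delta E .
\end{equation}
The invertible substitution $P=i(F+H)$, $Q=F-H$ gives $E=|F|^2-|H|^2$. Hence $\U$ fails to be a uniqueness set for phase retrieval in $\ft_\alpha$ exactly when there are $P,Q\in\ft_\alpha$ with $E=0$ on $\U$ and $E\not\equiv0$. Functions in $\ft_\alpha$ are $O(e^{\alpha|z|^2/2})$, so Cauchy's estimate yields
\begin{equation}\label{eq:growth}
|E(z)|+|W(z)|=O\big((1+|z|)e^{\alpha|z|^2}\big),\qquad P,Q\in\ft_\alpha .
\end{equation}
By Jensen's formula, a set of uniform density above $\beta/\pi$ is a uniqueness set for $\ft_\beta$.

The Riesz measure of a subharmonic function $V$ is $\frac1{2\pi}\Delta V$. If $V\le m\log|z|+O(1)$ near $0$, this measure has mass at least $m$ at $0$. Suppose that subharmonic functions are uniformly bounded above and converge almost everywhere to a subharmonic $V\not\equiv-\infty$. Then they converge in $L^1_{\rm loc}$ \cite[Theorem 3.2.12]{H2}, so their Riesz measures converge weakly.

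For a lattice $\Gamma$ of covolume $s$, let $\sigma_\Gamma$ be the modified Weierstrass function. It equals $e^{az^2}$ times the classical $\sigma$-function, for a constant $a$ chosen so that $|\sigma_\Gamma(z)|\le Ce^{\pi|z|^2/(2s)}$ \cite[Proposition 3.5]{GrLy}.

\section{Auxiliary results}

\subsection{A subharmonic function}

Given $\eps\in(0,1)$ and a pair $P,Q$ with $E\not\equiv0$, define
\begin{equation}\label{eq:V}
V(z)=\log\max\{|W(z)|,\eps|E(z)|\}+\eps^2|z|^2 .
\end{equation}

\begin{lemma}
The function $V$ is subharmonic.
\end{lemma}

\begin{proof}
Since $e^V$ is continuous, it suffices to work near points where $V>-\infty$. On the open set $\{|W|>\eps|E|\}$ the claim is clear. On the open set $\{|W|<2\eps|E|\}$, identity \eqref{eq:identity} gives
$$
\Delta\log|E|=-|W|^2/E^2\ge-4\eps^2 .
$$
There $V$ is a maximum of two subharmonic functions. The two sets cover $\{V>-\infty\}$.
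\end{proof}

We denote the Riesz measure of $V$ by $\nu$. The following operations change neither $\nu$ nor the zero set of $E$: multiplying $P$ and $Q$ by the same zero-free holomorphic function, multiplying one of them by a positive constant, and adding a real multiple of $Q$ to $P$.

\subsection{Order of vanishing}

\begin{lemma}\label{lem:triangle}
Let $v$ be a real $C^2$ function on a triangle of circumradius $\varrho$, with equal values at the three vertices. Then $|\nabla v|\le4\varrho\sup\|D^2v\|$ at one of the vertices.
\end{lemma}

\begin{proof}
Take the vertex with the largest angle $\varphi$. The diameter of the triangle is $2\varrho\sin\varphi$. By Rolle's theorem, the derivatives of $v$ at this vertex along the two edges have modulus at most $2\varrho\sin\varphi\,\sup\|D^2v\|$. Solving for the gradient costs a factor of at most $2/\sin\varphi$.
\end{proof}

Each level of a cluster forces one more order of vanishing.

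\begin{lemma}\label{lem:order}
Let $0\le\ell\le k$, and let holomorphic functions $P_n,Q_n$ converge to $P,Q$ uniformly near $0$. Suppose that $E_n$ vanishes at $0$ and at nonzero points $a_{j,n},b_{j,n}$, $1\le j\le\ell$, where
$$
a_{1,n}\to0,\qquad a_{j+1,n}/a_{j,n}\to0,\qquad b_{j,n}/a_{j,n}\to e^{i\theta_k}.
$$
Then $E=O(|z|^{\ell+1})$ and $W=O(|z|^\ell)$ as $z\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:identity} it suffices to treat $E$. Suppose that $E$ vanishes to order exactly $N$, where $1\le N\le\ell$. Let $e_{n,s}$ be the maximum modulus on $|z|=1$ of the homogeneous part of degree $s$ in the Taylor series of $E_n$. For large $n$, the numbers $e_{n,N}$ are bounded away from zero. Along a subsequence, for each $j$,
$$
\frac{E_n(a_{j,n}z)}{\max_{s\le N}e_{n,s}|a_{j,n}|^s}
$$
therefore converges, locally uniformly and coefficientwise, to a nonzero real polynomial $T_j$ of degree at most $N$. It vanishes at $0$, $1$ and $e^{i\theta_k}$. Let $d_j^-$ and $d_j^+$ be the lowest and highest degrees occurring in $T_j$.

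We claim that $d_j^-<d_j^+$. The matrix of coefficients of $z^p\bar z^q$ in $E_n$ is Hermitian and has rank at most two. The same then holds for $T_j$. If $T_j$ were homogeneous, its matrix would be supported on an antidiagonal and would have at most two nonzero entries. Thus $T_j=\re(cz^p\bar z^q)$ with $p+q\le k$. From $T_j(1)=0$ we see that $c$ is imaginary and $p\neq q$. Then $T_j(e^{i\theta_k})=0$ gives $\sin((p-q)\theta_k)=0$, which is impossible.

Next, $d_{j+1}^+\le d_j^-$. Indeed, let degree $s$ occur in $T_j$ and degree $s'$ in $T_{j+1}$. For some $c>0$ and all large $n$,
$$
e_{n,s}|a_{j,n}|^{s}\ge c\,e_{n,s'}|a_{j,n}|^{s'}>0,\qquad
e_{n,s'}|a_{j+1,n}|^{s'}\ge c\,e_{n,s}|a_{j+1,n}|^{s}>0.
$$
Multiplying gives $|a_{j+1,n}/a_{j,n}|^{s'-s}\ge c^2$, so $s'\le s$.

Hence $1\le d_\ell^-<d_\ell^+\le d_{\ell-1}^-<\dots<d_1^+\le N$. This gives $N\ge\ell+1$, a contradiction.
\end{proof}

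\subsection{Regular points}

We call $w$ a \emph{$K$-regular point} of an entire function $\Phi$ if $\Phi(w)\ne0$ and
$$
|\Phi(w+z)|\le e^K\,\big|\Phi(w)\,e^{z\Phi'(w)/\Phi(w)}\big|,\qquad |z|\le6 .
$$

\begin{lemma}\label{lem:regular}
For $\tau>0$ and $\eps\in(0,1)$ there is $K\ge1$ with the following property. Let $\Phi\not\equiv0$ be entire with $\Phi=O(e^{\tau|z|^2})$. For every sufficiently large $r$ there is a set $\Omega\subseteq B_{2r}$ of $K$-regular points such that $B_{2r}\setminus\Omega$ has area at most $\eps r^2$, and $\Phi'/\Phi$ is bounded by $Kr$ and $K$-Lipschitz on $\Omega$.
\end{lemma}

\begin{proof}
Here $C$ depends only on $\tau$, while $r$ is large depending on $\Phi$. Let $a$ run over the zeros in $B_{8r}$, with multiplicity. By Jensen's formula there are at most $Cr^2$ of them. Write
$$
\Phi(z)=e^{h(z)}z^{n_0}\prod_{a\ne0}(1-z/a),\qquad |z|<8r .
$$
The polynomial factor has modulus at least one on $|z|=16r$. The maximum principle gives $\re h\le Cr^2$, and $\re h(0)$ does not depend on $r$. By the Borel--Carath\'eodory inequality, $|h'|\le Cr$ and $|h''|\le C$ on $B_{4r}$.

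Let $\Omega$ be the set of $w\in B_{2r}$ such that
\begin{equation}\label{eq:maximal}
\#\{a:|a-w|\le s\}\le ts^2,\qquad \Big|\sum_{|a-w|>s}\frac1{(w-a)^2}\Big|\le t\qquad\text{for all }s>0 .
\end{equation}
The Hardy--Littlewood maximal operator and the maximal truncated singular integral with kernel $z^{-2}$ are of weak type $(1,1)$ \cite[Chapters I and II]{St}. These bounds extend to finite sums of point masses: spread each mass over a small disc and apply Fatou's lemma. So $B_{2r}\setminus\Omega$ has area at most $Cr^2/t$, and we take $t=C/\eps$.

For $w\in\Omega$ we have $\Phi(w)\ne0$, and integration by parts gives
\begin{equation}\label{eq:sums}
\sum_{|a-w|\le s}\frac1{|w-a|}\le2ts,\qquad \sum_{|a-w|>s}\frac1{|w-a|^3}\le\frac{3t}s .
\end{equation}
Since $\Phi'/\Phi(w)=h'(w)+\sum_a(w-a)^{-1}$, the choice $s=10r$ gives the bound $Kr$.

Let $w,w'\in\Omega$ and $s=2|w-w'|$. By \eqref{eq:sums} at both points, the zeros with $|a-w|\le s$ contribute at most $6ts$ to $|\Phi'/\Phi(w')-\Phi'/\Phi(w)|$. For the other zeros,
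$$
\frac1{w'-a}-\frac1{w-a}=-\frac{w'-w}{(w-a)^2}+O\Big(\frac{s^2}{|w-a|^3}\Big),
$$
and the sum is $O(ts)$ by \eqref{eq:maximal} and \eqref{eq:sums}. This proves the Lipschitz bound.

Finally, let $|z|\le6$ and $x_a=z/(a-w)$. Then
$$
\log\Big|\frac{\Phi(w+z)}{\Phi(w)}e^{-z\Phi'(w)/\Phi(w)}\Big|\le C+\sum_a\log|(1-x_a)e^{x_a}| .
$$
Each summand is at most $2|x_a|$. If $|a-w|>12$, it is at most $-\frac12\re x_a^2+|x_a|^3$. By \eqref{eq:maximal} and \eqref{eq:sums} with $s=12$, the sum is at most an absolute constant times $t$.
\end{proof}

\subsection{The local mass estimate}

If $Q(w)W(w)\ne0$, we call
\begin{equation}\label{eq:A}
A=\frac{W'(w)}{W(w)}-2\frac{Q'(w)}{Q(w)}
\end{equation}
the \emph{frequency} of the pair at $w$. The model is $P/Q=e^{Az}$, for which $\{E=0\}$ consists of parallel lines at distance $\pi/|A|$. Points on different lines force no Riesz mass. To exclude this situation we use the set of resonant values
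$$
\mathcal R_k=\{X\in\C:\ |X|\ge1,\ \im X\in\theta_k\Z\}.
$$

\begin{proposition}\label{prop:local}
Let $k\in\N$, $K\ge1$ and $\eps,\eta\in(0,1)$. There is $\kappa_0\in(0,1)$ with the following property. Let $P,Q$ be entire, let $w$ be $K$-regular for both $Q$ and $W$, and let $A$ be the frequency at $w$. Suppose that $E$ vanishes on a set $S$ with $\diam S\le\kappa_0$, and let $c\in S\cap B_2(w)$. Then
$$
\nu(B_1(c))\ge m-\eps
$$
in each of the following cases.
\begin{enumerate}
\item[(a)] $m=1$, $S=\{a,b,c\}$, $\varrho(a,b,c)\le\kappa_0$, and $|A|\diam S\le\kappa_0$.
\item[(b)] $m=k$, $S$ is a $(k,\kappa_0)$-cluster with centre $c$, and $|A|\diam S\le\kappa_0$.
\item[(c)] $m=k-1$, $S$ is a $(k,\kappa_0)$-cluster with centre $c$, and $\dist(A(b_j-a_j),\mathcal R_k)\ge\eta$ for all $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that one of the cases has a sequence of counterexamples with $\kappa_0\to0$. We pass to subsequences freely. After a rigid motion we may assume that $c=0$ and $A_n\ge0$. Thus
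\begin{equation}\label{eq:contra}
\nu_n(B_1)<m-\eps .
\end{equation}

\emph{Normal form.} Divide $Q_n$ by $Q_n(w_n)e^{(z-w_n)Q_n'(w_n)/Q_n(w_n)}$ and call the result $q_n$. Define $\omega_n$ from $W_n$ in the same way. Both functions are bounded by $e^K$ on $B_4$ and equal $1$ at $w_n\in B_2$. Using the operations that preserve $\nu_n$, and multiplying $\omega_n$ by a unimodular constant, we arrange that
$$
Q_n=q_n,\qquad W_n=(1+A_n)e^{A_nz}\omega_n .
$$
By Montel's theorem, $q_n\to q\not\equiv0$ and $\omega_n\to\omega\not\equiv0$ uniformly on $B_3$.

Choose $s\in(0,1)$ such that $q$ has no zero on the square $\Sigma=\{|\re z|+|\im z|=s\}$. Subtracting a real multiple of $q_n$ from $P_n$, we may assume that $(P_n/q_n)(-s)=it_n$ with $t_n\in\R$. Define entire functions $p_n$ by
\begin{equation}\label{eq:normal}
P_n=e^{A_nz}p_n+it_nq_n .
\end{equation}
Since $(P_n/q_n)'=W_n/q_n^2$, we have
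$$
p_n(z)=q_n(z)\int_{-s}^z(1+A_n)e^{A_n(\zeta-z)}\frac{\omega_n(\zeta)}{q_n(\zeta)^2}\,d\zeta,\qquad z\in\Sigma .
$$
Integrate along the upper or lower half of $\Sigma$. There $\re\zeta$ increases and $|d\zeta|=\sqrt2\,d\re\zeta$, so the $p_n$ are uniformly bounded on $\Sigma$. By the maximum principle and Montel's theorem, $p_n\to p$ locally uniformly inside $\Sigma$.

Computing the Wronskian from \eqref{eq:normal} gives
$$
A_np_nq_n+p_n'q_n-p_nq_n'=(1+A_n)\omega_n .
$$
If $A_n\to\infty$, it follows that $pq=\omega$. In that case we put
$$
\xi=\lim A_n^{-1}\log|t_n|\in[-\infty,\infty].
$$

\emph{Case 1: $A_n$ is bounded, or $A_n\to\infty$ and $\xi>0$.} The pairs $(P_n/(1+|t_n|),q_n)$ converge uniformly near $0$. The limit pair has $E\not\equiv0$. Indeed, its Wronskian is not identically zero if $t_n$ is bounded, and $E=\pm|q|^2$ if $|t_n|\to\infty$.

In (a), Lemma \ref{lem:triangle} gives $E(0)=0$ and $\nabla E(0)=0$. In (b) and (c) we apply Lemma \ref{lem:order}. In all cases, by \eqref{eq:identity}, the limit pair satisfies $V\le m\log|z|+O(1)$. Hence $\liminf\nu_n(B_1)\ge m$, contrary to \eqref{eq:contra}.

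\emph{Case 2: $A_n\to\infty$ and $\xi=0$.} We have $E_n=\im(e^{A_nz}p_n\overline{q_n})+t_n|q_n|^2$. Near $0$, the functions $V_n/A_n$ are therefore uniformly bounded above. They converge to $\max\{\re z,0\}$ wherever $\re z\ne0$ and $\omega(z)\ne0$. The Riesz measure of this limit charges every neighbourhood of $0$. So $\nu_n(B_1)\to\infty$, contrary to \eqref{eq:contra}.

\emph{Case 3: $A_n\to\infty$ and $\xi<0$.} Near $0$, the term $it_ne^{-A_nz}q_n$ tends to zero uniformly. We absorb it into $p_n$, so that
$$
P_n=e^{A_nz}p_n,\qquad p_n\to p\ \text{ uniformly near }0 .
$$
Then $\max\{|W_n|,\eps|E_n|\}/|A_ne^{A_nz}|\to|\omega|$ uniformly near $0$. By \eqref{eq:contra}, the order $N$ of $\omega=pq$ at $0$ satisfies
\begin{equation}\label{eq:N}
N\le m-1 .
\end{equation}

In (a) this means that $p(0)q(0)\ne0$. Write $p_n/q_n=e^{h_n}$ near $0$, with $h_n$ convergent. The function $v_n=\im z+A_n^{-1}\im h_n$ maps $S_n$ into $(\pi/A_n)\Z$. Its oscillation on $S_n$ is $O(\diam S_n)=o(1/A_n)$, so it is constant on $S_n$ for large $n$. But $v_n\to\im z$ in $C^2$, which contradicts Lemma \ref{lem:triangle}.

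In (b) and (c), let $z_{1,n},\dots,z_{N,n}$ be the zeros of $p_nq_n$ that tend to $0$. Factoring them out shows the following. For any nonzero $x_n\to0$, suitable positive multiples of $p_n(x_nz)$ and $q_n(x_nz)$ converge along a subsequence to nonzero polynomials $\hat p$ and $\hat q$. The zeros of $\hat p\hat q$ are the finite limits of $z_{i,n}/x_n$.

Let $\ell$ be the number of levels $j$ with $A_na_{j,n}\to0$. First take $x_n=1/A_n$. The rescaled pairs converge to $(e^z\hat p,\hat q)$, whose Wronskian is
$$
e^z(\hat p\hat q+\hat p'\hat q-\hat p\hat q').
$$
By Lemma \ref{lem:order} it vanishes at $0$ to order at least $\ell$. The polynomial in brackets is nonzero and has the same degree as $\hat p\hat q$. So at least $\ell$ of the $z_{i,n}$ are $O(1/A_n)$. In (b) we have $\ell=k$, which contradicts \eqref{eq:N}.

In (c), at most one level has $A_n|a_{j,n}|$ tending to a finite positive limit. Hence at least $k-1-\ell$ levels have $A_n|a_{j,n}|\to\infty$. At most $N-\ell\le k-2-\ell$ of the zeros are not $O(1/A_n)$, and each is comparable in size to $a_{j,n}$ for at most one $j$. So there is a level $j$ with $A_n|a_{j,n}|\to\infty$ for which every ratio $z_{i,n}/a_{j,n}$ tends to $0$ or $\infty$.

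Now take $x_n=a_{j,n}$. Then $\hat p$ and $\hat q$ are monomials. The arguments of $p_n\overline{q_n}$ at $b_{j,n}$ and at $a_{j,n}$ thus differ by an integer multiple of $\theta_k$, up to $o(1)$. Since $e^{A_nz}p_n\overline{q_n}$ is real at both points and $\pi\in\theta_k\Z$, we get
$$
\dist\big(\im(A_n(b_{j,n}-a_{j,n})),\theta_k\Z\big)\to0 .
$$
Also $A_n|b_{j,n}-a_{j,n}|\to\infty$. This contradicts the hypothesis of (c).
\end{proof}

\subsection{From Riesz mass to zeros}

\begin{lemma}\label{lem:product}
If $\#(Z\cap B_t)\le\eps t^2+O(1)$, there is an entire function $\Pi\not\equiv0$ that vanishes on $Z$ and satisfies $\log|\Pi(z)|\le\pi\eps|z|^2+O(\log(2+|z|))$.
\end{lemma}

\begin{proof}
Take $\Pi(z)=z\prod_{a\in Z\setminus\{0\}}(1-z^4/a^4)$. If $n(t)$ counts the nonzero points of $Z\cap B_t$, then
$$
\sum_a\log\Big(1+\frac{r^4}{|a|^4}\Big)=\int_0^\infty\frac{4r^4\,n(t)}{t(t^4+r^4)}\,dt\le\pi\eps r^2+O(\log(2+r)).\qedhere
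$$
\end{proof}

For $r\in\{1,2,4,\dots\}$ put $\Lambda_r=\{\lambda\in\Lambda:r/2<|\lambda|\le r\}$. The singular weight in the next proof is of the kind used by Berndtsson and Ortega-Cerd\`a \cite{BO}.

\begin{lemma}\label{lem:transfer}
Let $\delta(\Lambda)>4$, $m\in\N$ and $\eps\in(0,1)$, and assume that
\begin{equation}\label{eq:eps}
\frac{2(\alpha+\eps)}{m-\eps}+22\pi\eps<\beta .
\end{equation}
Let $V\not\equiv-\infty$ be subharmonic with $V\le(\alpha+\eps)|z|^2+O(1)$ and Riesz measure $\nu$. Suppose that, for all large dyadic $r$, all but at most $2\eps r^2$ points $\lambda\in\Lambda_r$ satisfy $\nu(B_2(\lambda))\ge m-\eps$. Then $\Lambda$ is not a uniqueness set for $\ft_\beta$.
\end{lemma}

\begin{proof}
Let $\Lambda'$ be the set of $\lambda$ with $\nu(B_2(\lambda))\ge m-\eps$. These discs are disjoint, so $\nu\ge(m-\eps)\sum_{\lambda\in\Lambda'}\nu_\lambda$ for some probability measures $\nu_\lambda$ on $B_2(\lambda)$. Let $\chi$ be a smooth radial probability density supported in $B_1$. For $R\ge2$ put $\chi_R=R^{-2}\chi(\cdot/R)$, and let $l_\lambda=\log|\cdot-\lambda|$. Define
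$$
\Psi=\frac{V*\chi_R}{m-\eps}+\sum_{\lambda\in\Lambda'}(l_\lambda-l_\lambda*\chi_R)+\frac{C_0}R|z|^2 .
$$
Each summand is nonpositive and vanishes outside $B_R(\lambda)$. Moreover,
$$
\frac{\Delta\Psi}{2\pi}\ge\sum_{\lambda\in\Lambda'}\big(\nu_\lambda*\chi_R-\chi_R(\cdot-\lambda)\big)+\frac{2C_0}{\pi R}.
$$
At any point, the sum has $O(R^2)$ nonzero terms, each of size $O(R^{-3})$. So $\Psi$ is subharmonic for a constant $C_0$ independent of $R$.

By the H\"ormander--Bombieri theorem \cite[Theorem 4.4.4]{H1}, every subharmonic $\Psi\not\equiv-\infty$ admits an entire $\Phi\not\equiv0$ with
$$
\int_\C|\Phi|^2e^{-2\Psi}(1+|z|^2)^{-3}\,dx\,dy<\infty .
$$
Near $\lambda\in\Lambda'$ we have $\Psi=l_\lambda+O(1)$, so $\Phi(\lambda)=0$.

Summing over dyadic $r<2t$ shows that $\Lambda\setminus\Lambda'$ has at most $11\eps t^2+O(1)$ points in $B_t$. Let $\Pi$ be the function given by Lemma \ref{lem:product} for this set. Then $\Phi\Pi$ vanishes on $\Lambda$. Since
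$$
\Psi\le\Big(\frac{\alpha+\eps}{m-\eps}+\frac{C_0}R\Big)|z|^2+O(1),
$$
condition \eqref{eq:eps} gives $\Phi\Pi\in\ft_\beta$ when $R$ is large.
\end{proof}

\section{Proofs of the main results}

\subsection{Deterministic perturbations of uniqueness sets}\label{sec:common}

The uniqueness proofs begin in the same way. Let $m\in\N$ and $m\beta>2\alpha$, and let $\Lambda$ be a separated uniqueness set for $\ft_\beta$. A dilation multiplies $\alpha$ and $\beta$ by the same factor, and changes $\kappa$ by at most a constant factor. So we may assume that $\delta(\Lambda)>4$. Fix $\eps$ satisfying \eqref{eq:eps}, and let $K$ be given by Lemma \ref{lem:regular} with $\tau=\alpha+1$.

Suppose that $P,Q\in\ft_\alpha$ and $E\not\equiv0$. Suppose also that, for all but finitely many $\lambda$, the function $E$ vanishes on a set $S_\lambda\subseteq B_1(\lambda)$ with at least $m$ points. By \eqref{eq:growth}, the function $V$ in \eqref{eq:V} has the growth required in Lemma \ref{lem:transfer}.

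If $W\equiv0$, then $P$ and $Q$ are linearly dependent, and $E=\pm|G|^2$ with $G\in\ft_\alpha$. In this case $\nu$ has mass at least $2$ at each point of $S_\lambda$, and Lemma \ref{lem:transfer} contradicts the choice of $\Lambda$. Hence $W\not\equiv0$, and in particular $Q\not\equiv0$.

For large dyadic $r$, apply Lemma \ref{lem:regular} to $Q$ and to $W$. Let $\Lambda_r^*$ be the set of $\lambda\in\Lambda_r$ for which $B_1(\lambda)$ contains a point $w_\lambda$ of both sets $\Omega$. Let $A_\lambda$ be the frequency \eqref{eq:A} at $w_\lambda$. Comparing areas, and using $|w_\lambda-w_{\lambda'}|\le\frac32|\lambda-\lambda'|$, we obtain
\begin{equation}\label{eq:freq}
\#(\Lambda_r\setminus\Lambda_r^*)\le\eps r^2,\qquad |A_\lambda|\le3Kr,\qquad |A_\lambda-A_{\lambda'}|\le5K|\lambda-\lambda'| .
\end{equation}
Every $c\in S_\lambda$ satisfies $|c-w_\lambda|\le2$ and $B_1(c)\subseteq B_2(\lambda)$. By Lemma \ref{lem:transfer}, we therefore reach a contradiction once we verify the following.
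\begin{quote}
$(*)$ For all large dyadic $r$, Proposition \ref{prop:local} applies to $S_\lambda$ and $w_\lambda$, with the given $m$, for all but at most $\eps r^2$ points $\lambda\in\Lambda_r^*$.
\end{quote}

\begin{proof}[Proof of Theorems \ref{thm:three} and \ref{thm:cluster}]
Take $m=k=1$ for the first theorem and $m=k$ for the second. Let $\kappa_0$ be given by Proposition \ref{prop:local} with $\eta=1/2$, and put $\kappa=\kappa_0/(12K)$. If uniqueness fails, we are in the situation above, with $S_\lambda$ the given triple or cluster. For $\lambda\in\Lambda_r^*$ we have $\diam S_\lambda\le4\kappa/r$. By \eqref{eq:freq},
$$
|A_\lambda|\diam S_\lambda\le12K\kappa=\kappa_0 .
$$
So case (a), respectively (b), applies to every $\lambda\in\Lambda_r^*$, and $(*)$ holds.
\end{proof}

\begin{remark}\label{rem:liouville}\normalfont
Under Gaussian closeness, separation is not needed to pass from $4\alpha$ to $2\alpha$. This follows by combining the arguments of \cite{GLR} and \cite{SZ}. Let $\Lambda$ be any Liouville set for $\ft_{2\alpha}$, and let $P,Q\in\ft_\alpha$. Suppose that $E$ vanishes on triples whose distance from $\lambda$ and whose circumradius are $O(e^{-\gamma|\lambda|^2})$ as $|\lambda|\to\infty$, where $\gamma>\alpha$. These hypotheses are weaker than those of \cite[Theorem 2.4]{GLR}.

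By \eqref{eq:identity}, Lemma \ref{lem:triangle} and Cauchy's estimates, $W=O(|\lambda|^2e^{(\alpha-\gamma)|\lambda|^2})$ at one vertex, and hence at $\lambda$. Since $W\in\ft_{2\alpha}$ \cite[Section 5.4]{GLR}, we get $W\equiv0$. So $E=\pm|G|^2$ with $G\in\ft_\alpha$. The function $G$ vanishes on the triples and thus tends to zero along $\Lambda$. Hence $G\equiv0$ and $E\equiv0$.
\end{remark}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(1) Choose $\alpha'\in(0,\alpha)$ with $\kappa>\pi/(4\alpha')$. Put $P=e^{\alpha'z^2/2}$ and $Q=1/P$, so that $E=\sin(\alpha'\im z^2)$. For $z=\lambda+\zeta/(2\alpha'\lambda)$ with $\zeta$ bounded,
$$
\alpha'z^2=\alpha'\lambda^2+\zeta+O(|\lambda|^{-2}).
$$
In the variable $\zeta$, the zero set of $E$ is thus asymptotic to a family of horizontal lines at distance $\pi$. It contains a point with $|\zeta|\le\pi/2+o(1)$. It also contains, in a fixed disc, an almost right isosceles triangle with legs of length $\pi+o(1)$. This proves both claims for large $|\lambda|$. For the finitely many other $\lambda$, multiply $P$ and $Q$ by a polynomial that vanishes at suitable points.

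For (2) and (3) we use the following observation. Let $g$ be an elliptic function of degree $n$ for a lattice $\Gamma$ of covolume $s$. Let $Q$ be the product of $\sigma_\Gamma(z-a)$ over the poles $a$ of $g$ in a period cell, and let $P=gQ$. Outside small discs about the poles $g$ is bounded, and inside them we apply the maximum principle to $P$. This shows that $P,Q\in\ft_\alpha$ if $n\pi/s<\alpha$.

(2) The cycles $\pi_1=(1,\dots,k+1)$ and $\pi_2=(k,\dots,2k)$ generate a transitive group on $2k$ letters. By the Riemann existence theorem, there is a connected covering of the sphere of degree $2k$, branched over four real points, with monodromy $\pi_1,\pi_1^{-1},\pi_2,\pi_2^{-1}$. By the Riemann--Hurwitz formula it has genus one. We obtain an elliptic function $g$ of degree $2k$ with four critical points per cell. Each has local degree $k+1$ and a real critical value.

Dilate so that $\beta/4<\pi/s<\alpha/(2k)$. Then $P,Q\in\ft_\alpha$. The set $\Lambda$ of critical points is separated and has density $4/s>\beta/\pi$. Near each $\lambda\in\Lambda$, the set $\{\im g=0\}$ contains two smooth arcs that leave $\lambda$ at the angle $\theta_k$. Choosing $a_j$ and $b_j$ on these arcs, at equal and rapidly decreasing distances from $\lambda$, gives the required clusters.

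(3) Take $g=\wp$ with $2\pi/s<\alpha$, and put $F=P$, $H=tQ$ with $t>0$ large. Then $Z$ contains a smooth closed curve around $0$, together with its $\Gamma$-translates. Choose more than $s\beta/\pi$ points of this curve at which the curvature is nonzero, and let $\Lambda$ consist of their $\Gamma$-translates. As three distinct points of the curve tend to $\lambda\in\Lambda$, their circumradius tends to the radius of curvature at $\lambda$. This radius takes only finitely many values.
\end{proof}

\subsection{Robust uniqueness above the critical density}

Clusters of fixed size can be resonant, so we rotate them at random. The Lipschitz bound in \eqref{eq:freq} leaves only $e^{O(r^2)}$ possible frequency patterns on $\Lambda_r$, which permits a union bound.

\begin{proof}[Proof of Theorem \ref{thm:robust}(1)]
Since $d>4\alpha/\pi$, we can choose $k\ge2$ and $\beta$ with
$$
\frac{2\alpha}{k-1}<\beta<\frac{\pi d}{2k+1}.
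$$
Let $\Lambda$ be the square lattice of density $d/(2k+1)$. It is a uniqueness set for $\ft_\beta$. Dilate, and fix $\eps$ and $K$, as in Section \ref{sec:common} with $m=k-1$.

Let $\eta\in(0,1/4)$ be chosen below, and let $\kappa_0$ be given by Proposition \ref{prop:local}. Put $\rho=\min\{\eta,\kappa_0\}/4$ and $\kappa=\eta/(24K)$. Let $\zeta_\lambda$, $\lambda\in\Lambda$, be independent and uniformly distributed on the unit circle. Let $\U$ consist of the points
$$
\lambda,\qquad a_{j,\lambda}=\lambda+\rho^j\zeta_\lambda,\qquad b_{j,\lambda}=\lambda+\rho^j\zeta_\lambda e^{i\theta_k}\qquad(\lambda\in\Lambda,\ 1\le j\le k).
$$
This set is separated and has uniform density $(2k+1)D(\Lambda)$, as required.

\emph{Resonance is unlikely.} Say that $X\in\C$ is resonant at $\lambda$ if
$$
\dist\big(X(b_{j,\lambda}-a_{j,\lambda}),\mathcal R_k\big)<2\eta\quad\text{for some }j.
$$
We claim that this has probability at most $C_k\sqrt\eta$, uniformly in $X$ and $\rho$. Write $X(b_{j,\lambda}-a_{j,\lambda})=ye^{i\phi}$, with $y\ge0$ fixed and $\phi$ uniform. Resonance at level $j$ requires $y>1/2$ and $\dist(y\sin\phi,\theta_k\Z)<2\eta$. The event $|\cos\phi|\le\sqrt\eta$ has probability $O(\sqrt\eta)$. On the two remaining arcs, $y\sin\phi$ is monotone with derivative of modulus at least $y\sqrt\eta$. The $2\eta$-neighbourhood of $\theta_k\Z$ meets $[-y,y]$ in a set of length $O_k(y\eta)$. The claim follows.

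\emph{Counting frequency patterns.} A pattern at scale $r$ is a map $X$ from a subset of $\Lambda_r$ to $\Z+i\Z$ with
$$
|X_\lambda|\le6Kr,\qquad|X_\lambda-X_{\lambda'}|\le6K|\lambda-\lambda'| .
$$
Traverse $\Lambda_r$ row by row along a path of length $O(r^2)$. In the induced order, consecutive points of any subset have distances $l_i$ with $\sum l_i=O(r^2)$. A disc of radius $t\ge1$ contains at most $(3t)^2\le e^{3t}$ points of $\Z+i\Z$. So the number of patterns is at most
$$
2^{\#\Lambda_r}\exp\big(18Kr+18K\cdot O(r^2)\big)\le e^{C_1r^2},
$$
where $C_1$ does not depend on $\eta$ or $\rho$.

Fix $\eta$ so small that $e^{C_1}(C_k\sqrt\eta)^{\eps}\le e^{-1}$. By independence, the probability that some pattern on at least $\eps r^2$ points is resonant at all of its points is at most $e^{-r^2}$. Restrictions of patterns are patterns. By the Borel--Cantelli lemma, we can therefore fix the $\zeta_\lambda$ so that, for all large dyadic $r$, every pattern is resonant at fewer than $\eps r^2$ points.

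\emph{Conclusion.} Suppose that some $\kappa$-perturbation of $\U$ is not a uniqueness set. We are then in the situation of Section \ref{sec:common}, where $S_\lambda$ consists of the perturbed points $c'_\lambda,a'_{j,\lambda},b'_{j,\lambda}$. For large $|\lambda|$, this is a $(k,\kappa_0)$-cluster of diameter at most $\kappa_0$.

For $\lambda\in\Lambda_r^*$, let $X_\lambda$ be a point of $\Z+i\Z$ nearest to $A_\lambda$. By \eqref{eq:freq}, $X$ is a pattern. Each point of the cluster has moved by at most $2\kappa/r$, so
$$
\big|A_\lambda(b'_{j,\lambda}-a'_{j,\lambda})-X_\lambda(b_{j,\lambda}-a_{j,\lambda})\big|\le12K\kappa+2\rho\le\eta .
$$
Hence case (c) of Proposition \ref{prop:local} applies wherever $X_\lambda$ is not resonant. This proves $(*)$ and gives the contradiction.
\end{proof}

\subsection{Failure of robust uniqueness below the critical density}

We construct a quotient $P/Q$ that is almost real on most of $\U$. Its zeros take care of one half of the plane and its poles of the other half, each at the rate of two samples per zero or pole. A factor $e^{\eps z^2}$ then produces exactly real values within distance $\kappa/(1+|u|)$ of the samples $u$. Two lemmas are needed.

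\begin{lemma}\label{lem:phases}
Let $\U$ be separated with $D^+(\U)<2\gamma/\pi$, and let $\eps,\eta\in(0,1)$. Let $R$ be sufficiently large, and put $n=\lceil(1+\eps)\gamma R^2\rceil+3$. For every $z_0\in\C$ and all real numbers $\phi_u$, $u\in S=\U\cap B_R(z_0)$, there is a polynomial $p$ of degree $n$ with the following properties.
\begin{enumerate}
\item $|p(z)(z-z_0)^{-n}-1|\le R^2|z-z_0|^{-3}$ whenever $|z-z_0|\ge(1+\eps)R$.
\item For all but at most $\eps R^2$ points $u\in S$, we have $p(u)\in e^{i\psi_u}\R$ with $|\psi_u-\phi_u|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Tile the plane by large squares and divide the points of $\U$ in each square as evenly as possible. This gives a partition $\U=\U_1\cup\U_2$ with $D^+(\U_i)<\gamma/\pi$. By \cite{SW}, a separated set of upper density below $\gamma/\pi$ is interpolating for $\ft_\gamma$. So the Gram matrix of the normalized reproducing kernels at the points of $\U_i$ is bounded below by some $c>0$. This bound is invariant under translations, and we may take $z_0=0$. Put $M=\#S=O(R^2)$.

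Normalize the inner product so that the functions $h_j(z)=\sqrt{\gamma^j/j!}\,z^j$ are orthonormal. For $u\in S$, the numbers $|h_j(u)|^2e^{-\gamma|u|^2}$ form a Poisson distribution with mean at most $\gamma R^2$. Hence, for some $c_1>0$,
\begin{equation}\label{eq:tail}
\sum_{j>n-3}|h_j(u)|^2e^{-\gamma|u|^2}\le e^{-c_1R^2}.
\end{equation}
Let $e_u$ be the projection of the normalized kernel at $u$ onto the polynomials of degree at most $n-3$. For $T\subseteq S$, let $G_T$ be the Gram matrix of $(e_u)_{u\in T}$. By \eqref{eq:tail}, $G_{S\cap\U_i}\ge c/2$ for large $R$.

For $\psi\in\R^S$ put $v_u=ie^{i\psi_u}e_u$. If $\deg q\le n-3$, then
$$
\re\langle q,v_u\rangle=\im\big(e^{-i\psi_u}q(u)\big)e^{-\gamma|u|^2/2}.
$$
The Gram determinant of the $v_u$ for the real inner product $\re\langle\cdot,\cdot\rangle$ is
$$
J(\psi)=2^{-M}\Big\|\bigwedge_{u\in S}(v_u\oplus\overline{v_u})\Big\|^2,
$$
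where the bar conjugates coefficients. Expand the exterior product and apply Parseval's identity in $\psi$. The mean of $J$ over $[0,2\pi]^S$ is then
$$
2^{-M}\sum_{T\subseteq S}\det G_T\,\det G_{S\setminus T}\ge(c/4)^M .
$$
In each variable, $J$ is a trigonometric polynomial of degree at most two. Its maximum on an interval of length $2\eta$ is therefore at least $c_\eta>0$ times its global maximum. Start at a maximum point of $J$ and change one variable at a time. We obtain $\psi$ with $|\psi_u-\phi_u|\le\eta$ for all $u$ and $J(\psi)\ge(c_\eta c/4)^M$.

As long as some $v_u$ lies within distance $1/R$ of the real span of the other remaining vectors, discard it. Each step multiplies the Gram determinant by at least $R^2$. The determinant never exceeds one, since $\|v_u\|\le1$. So we discard $O(M/\log R)$ points, which is at most $\eps R^2$ for large $R$.

The remaining vectors have a real dual system with norms at most $R$. By \eqref{eq:tail}, there is thus a polynomial $q$ with
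$$
\deg q\le n-3,\qquad\|q\|\le MRe^{-c_1R^2/2},\qquad \im\big(e^{-i\psi_u}(h_n+q)(u)\big)=0
$$
at all remaining points $u$. Let $p$ be the monic multiple of $h_n+q$. Then (2) holds.

For $|z|\ge(1+\eps)R$ and $1\le j\le n$, we have $|h_{j-1}(z)/h_j(z)|\le(1+\eps)R/|z|\le1$. Hence $|q(z)/h_n(z)|\le\sqrt n\,\|q\|(2R/|z|)^3$, which gives (1) for large $R$.
\end{proof}

\begin{lemma}\label{lem:real}
For $b>0$ and $N\in\N$ there is $\eta\in(0,1)$ with the following property. Let $g(\zeta)=e^{b\zeta+h(\zeta)}p(\zeta)^{\pm1}$. Here $h$ is holomorphic on $\D$ with $|h|\le\eta$, and $p$ is a polynomial of degree at most $N$ without zeros in $\D$. If $\dist(\arg g(0),\pi\Z)\le2\eta$, then $g$ takes a real value in $\D$.
\end{lemma}

\begin{proof}
Otherwise, take counterexamples with $\eta\to0$. After multiplication by positive constants, a subsequence of the polynomials converges to a nonzero polynomial $p$. By Hurwitz's theorem, $p$ has no zeros in $\D$. Along a further subsequence, the limit $e^{b\zeta}p^{\pm1}$ maps $\D$ into the closed upper or lower half-plane and is real at $0$. It is not constant, so this contradicts the open mapping theorem.
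\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}(2)]
Let $\U$ be separated with $D^+(\U)<4\alpha/\pi$, and let $\kappa>0$. Choose $\gamma<2\alpha$ with $D^+(\U)<2\gamma/\pi$. Let $\eps\in(0,1)$ be small in terms of $\alpha,\gamma,\delta(\U)$. Put $N=\lceil3\gamma/\eps\rceil$, and let $\eta$ be given by Lemma \ref{lem:real} with $b=\eps\kappa$. The last parameter $L$ will be large in terms of all the others.

\emph{A periodic family of discs.} Choose finitely many disjoint closed discs in the open unit square, of total area at least $1-\eps$. Dilate them by $L$ and translate them by $L(\Z+i\Z)$. Write the resulting discs as $D_j^*=B_{(1+\eps)R_j}(z_j)$, and put $D_j=B_{R_j}(z_j)$. In each square of the grid, the $D_j$ cover all but a proportion $3\eps$ of the area. Put $s_j=1$ in the even columns of the grid and $s_j=-1$ in the odd columns. Let $n_j$ be the degree in Lemma \ref{lem:phases} for $R=R_j$.

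With $\Gamma=2L\Z+iL\Z$, define
$$
\Theta(z)=\prod_{z_j\in[0,L]^2}\sigma_\Gamma(z-z_j)^{n_j},\qquad
g_j(z)=(z-z_j)^{-s_jn_j}\frac{\Theta(z)}{\Theta(z-L)} .
$$
For large $L$, the exponents in $\Theta$ add up to at most $(1+2\eps)\gamma L^2/\pi$. Hence
\begin{equation}\label{eq:theta}
\log|\Theta(z)|\le\tfrac14(1+2\eps)\gamma|z|^2+O(1+|z|).
\end{equation}
The function $g_j$ is holomorphic and zero-free on $D_j^*$. The logarithmic derivative of $\Theta(z)/\Theta(z-L)$ is $\Gamma$-periodic, so $g_j'/g_j$ is bounded on $D_j^*$, uniformly in $j$.

\emph{The pair.} Apply Lemma \ref{lem:phases} in $D_j$ with $\phi_u=-s_j\arg(e^{\eps u^2}g_j(u))$. Call the polynomial $p_j$, and put $r_j=p_j/(z-z_j)^{n_j}$. By part (1) of that lemma,
\begin{equation}\label{eq:interaction}
\sum_{j:\ z\notin\operatorname{int}D_j^*}|r_j(z)-1|=O(1/L),
\end{equation}
uniformly in $z$. The products below converge locally uniformly away from the $z_j$, and their poles are cancelled. So
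$$
P_0(z)=e^{\eps z^2}\Theta(z)\prod_{s_j=1}r_j(z),\qquad Q_0(z)=\Theta(z-L)\prod_{s_j=-1}r_j(z)
$$
are entire. Use \eqref{eq:theta} and \eqref{eq:interaction} outside the $D_j^*$, and the maximum principle inside them. This gives
\begin{equation}\label{eq:PQ}
\log\max\{|P_0|,|Q_0|\}\le\big(\tfrac14(1+2\eps)\gamma+\eps\big)|z|^2+O(1+|z|).
\end{equation}
For large $L$, estimate \eqref{eq:interaction} also gives
\begin{equation}\label{eq:quotient}
P_0/Q_0=e^{\eps z^2}g_j\,p_j^{s_j}e^{f_j}\quad\text{on }D_j^*,
\end{equation}
where $f_j$ is holomorphic and $|f_j|\le\eta$. All zeros of $p_j$ lie in $D_j^*$, so $P_0/Q_0$ is not constant.

\emph{Exceptional points.} Call $u\in\U$ exceptional in three cases: if it lies in no $D_j$; if it is one of the points excluded in Lemma \ref{lem:phases}(2); or if $u\in D_j$ and $p_j$ has more than $N$ zeros within distance $\delta(\U)/3$ of $u$. The last case occurs for at most $n_j/N\le\eps R_j^2$ points of $D_j$. The uncovered part of a square has area at most $3\eps L^2$ and boundary length $O(L)$. For large $L$, each square therefore contains at most $C\eps L^2$ exceptional points, where $C$ depends only on $\delta(\U)$.

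Let $u\in D_j$ be nonexceptional with $|u|$ large. Substitute $z=u+\kappa\zeta/(2u)$, $\zeta\in\D$, in \eqref{eq:quotient}. We obtain
$$
P_0/Q_0=e^{\eps\kappa\zeta+h(\zeta)}p(\zeta)^{s_j}.
$$
Here $p$ collects a constant and the at most $N$ zeros of $p_j$ within distance $\delta(\U)/3$ of $u$. The remaining factors of $g_jp_j^{s_j}e^{f_j}$ have bounded logarithmic derivatives near $u$, so $h=O(1/|u|)$ uniformly.

If $p$ has a zero in $\D$, then $P_0\overline{Q_0}$ vanishes at the corresponding point. Otherwise, the choice of $\phi_u$ gives $\dist(\arg(P_0/Q_0)(u),\pi\Z)\le2\eta$, and Lemma \ref{lem:real} applies. In both cases, $\im(P_0\overline{Q_0})$ has a zero $u'$ with
$$
|u'-u|\le\frac{\kappa}{2|u|}\le\frac\kappa{1+|u|}.
$$

For the exceptional points, and for the finitely many others where $|u|$ is not large enough, put $u'=u$. Lemma \ref{lem:product} gives $\Pi\not\equiv0$ that vanishes at these points and satisfies $\log|\Pi|\le C'\eps|z|^2+O(1)$, where $C'$ depends only on $\delta(\U)$. Since $\gamma/4<\alpha/2$, estimate \eqref{eq:PQ} shows that $P=\Pi P_0$ and $Q=\Pi Q_0$ belong to $\ft_\alpha$ for small $\eps$. The function $E=\im(P\overline Q)$ vanishes on the $\kappa$-perturbation $(u')_{u\in\U}$, and $E\not\equiv0$ because $P/Q$ is not constant. As $\kappa$ was arbitrary, $\U$ is not a robust uniqueness set.
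\end{proof}

\subsection{Gabor phase retrieval and symmetry}

\begin{proof}[Proof of Corollary \ref{cor:gabor}]
The Bargmann transform $\mathcal B$ is a linear bijection from $L^2(\R)$ onto $\ft_\pi$. Up to a constant factor, $|\mathcal Gf(\bar z)|=|\mathcal Bf(z)|e^{-\pi|z|^2/2}$. The statements on $L^2(\R)$ therefore follow from Theorem \ref{thm:robust} and \eqref{eq:explicit}.

For the subspaces we use the reflection argument of \cite{GLR}. If $f$ is real-valued, then $|\mathcal Bf|$ is invariant under $z\mapsto\bar z$. If $f$ is also even, then $|\mathcal Bf|$ is invariant under $z\mapsto-z$ as well. Let
$$
\Lambda=v(\Z+i\Z)+\tfrac v2(1+i),\qquad v^{-2}>2/k .
$$
For $L^2(\R,\R)$, keep in \eqref{eq:explicit} only the clusters whose centres lie in every second row of $\Lambda$. For $L^2_e(\R,\R)$, keep only those that also lie in every second column.

The retained centres and their reflections make up all of $\Lambda$. The mirror image of a cluster in \eqref{eq:explicit} is again a cluster, after exchanging $a_j$ and $b_j$. Hence Theorem \ref{thm:cluster} gives uniqueness. The densities are $(2k+1)/(2v^2)$ and $(2k+1)/(4v^2)$. As $k$ and $v$ vary, they take every value above $2$ and $1$, respectively.
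\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} R. Alaifari and M. Wellershoff, \emph{Phase retrieval from sampled Gabor transform magnitudes: counterexamples}, J. Fourier Anal. Appl. 28 (2022).

\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

\bibitem{BO} B. Berndtsson and J. Ortega-Cerd\`a, \emph{On interpolation and sampling in Hilbert spaces of analytic functions}, J. Reine Angew. Math. 464 (1995), 109--128.

\bibitem{CLS} T. Chen, H. Lu and W. Sun, \emph{Sampling density for Gabor phase retrieval}, arXiv:2511.13500.

\bibitem{DGLT} J. de Dios Pont, J. Greilhuber, L. Liehr and M. A. Taylor, \emph{Phase retrieval from a uniformly discrete point set}, arXiv:2609.28341.

\bibitem{GrLy} K. Gr\"ochenig and Y. Lyubarskii, \emph{Gabor (super)frames with Hermite functions}, Math. Ann. 345 (2009), 267--286.

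\bibitem{GL1} P. Grohs and L. Liehr, \emph{On foundational discretization barriers in STFT phase retrieval}, J. Fourier Anal. Appl. 28 (2022), Paper No. 39.

\bibitem{GL2} P. Grohs and L. Liehr, \emph{Phaseless sampling on square-root lattices}, Found. Comput. Math. 25 (2025).

\bibitem{GLR} P. Grohs, L. Liehr and M. Rathmair, \emph{Phase retrieval in Fock space and perturbation of Liouville sets}, Rev. Mat. Iberoam. 41 (2025), 969--1008. Numbering refers to arXiv:2308.00385.

\bibitem{GLR2} P. Grohs, L. Liehr and M. Rathmair, \emph{Multi-window STFT phase retrieval: lattice uniqueness}, J. Funct. Anal. 288 (2025), Paper No. 110733.

\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. 318 (2013), 355--374.

\bibitem{H1} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

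\bibitem{H2} L. H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, 1994.

\bibitem{SW} K. Seip and R. Wallst\'en, \emph{Density theorems for sampling and interpolation in the Bargmann--Fock space II}, J. Reine Angew. Math. 429 (1992), 107--113.

\bibitem{St} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{SZ} W. Sun and M. Zhou, \emph{Sampling density for multi-window STFT phase retrieval}, arXiv:2611.04877.

\end{thebibliography}

\end{document}
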